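# Clones in a Queue: A Short Proof of Privacy Amplification by Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, McMillan and Talwar [FMT21] proved that adaptively chosen $\varepsilon_0$-differentially private local randomizers, run on $n$ randomly permuted records, are $(\varepsilon,\delta)$-differentially private with $\varepsilon=O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}\big)$.

We give a one-page proof of this theorem, with full adaptivity, the same range of parameters and a slightly smaller $\varepsilon$. The proof expands one product and bounds one exponential moment. It uses nothing about differential privacy beyond the definition. With an additional convexity argument, the same expansion also proves the stronger clone reduction that is conjectured in the errata to [FMT23].

## 1 Introduction

We study protocols in which $n$ records are put in random order and each is then passed to a local randomizer, which may depend on the earlier reports. Erlingsson et al. [EFMRTT19] discovered that the random order makes such a protocol much more private than its individual randomizers. Cheu et al. [CSUZZ19] obtained a related bound for binary randomized response, and Balle et al. [BBGN19] obtained one for any fixed randomizer. The optimal dependence on the local parameter $\varepsilon_0$, for all adaptive protocols, is the main theorem of [FMT21].

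To our knowledge, the proof in [FMT21] is still the simplest one that covers this theorem. It observes that every client sometimes acts as a *clone* of the client whose record changes. It then builds a simulator that generates the transcript from two clone counts, and estimates the divergence between two distributions of these counts. Getting the right bound for small $\varepsilon_0$ takes a second decomposition and an amplification-by-subsampling inequality.

We keep the initial observation and replace the remaining steps (see Table 1). Imagine that the clients wait in a queue, and that a client whose report is a clone stays at the front and reports again. The output distributions on two neighboring datasets are both reweightings of this one process, and each weight is a sum with one term per round. Given the past, the distribution of the next term does not depend on who is at the front. The exponential moment of the sum can therefore be bounded one round at a time, so adaptivity needs no separate treatment.

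| Step | Proof in [FMT21] | This work |
|---|---|---|
| Handling the permutation | Simulation from clone counts, with conditional sampling of the hidden assignment (Lemma 3.3) | Expanding a product |
| The factor $t=\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}$ | Reduction to randomized response (Lemma 3.4), an auxiliary protocol, and advanced joint convexity (Lemma 2.3) | The definition of local privacy, written as $\lvert r^0-r^1\rvert\le t(r^0+r^1)$ |
| The tail estimate | Two concentration bounds and a ratio of binomial probabilities (Lemma A.1) | One exponential moment |

*Table 1: The two proofs of the main theorem. Lemma numbers refer to [FMT21].*

The proof is in Section 3. Section 4 is not needed for it, and shows that the method also gives more. It recovers the reduction to clone counts of [FMT21], with the clone probability raised from $e^{-\varepsilon_0}$ to $2/(e^{\varepsilon_0}+1)$. We do not revisit the separate extension in [FMT21] to approximately private randomizers.

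**Related work:** The closest argument to ours is the *privacy blanket* of [BBGN19]. For a single fixed randomizer, inequality (4) below is essentially their Lemma 5.3, which they also combine with concentration inequalities. Su, Cheng and Wang [SCW25] write that bound as a sum of $n$ independent terms and show that it is at least as tight as the clone bound. Takagi and Liew [TL26] determine its asymptotics. All three works concern non-adaptive protocols. An average of likelihood ratios over the position of one record also underlies the analysis of random allocation [FS25].

Our contributions are the queue identity, which extends the blanket inequality to adaptive protocols in a few lines, and the short deductions from it. The common part that we use in Section 3 is the clone distribution of [FMT21].

The refinements in [FMT23, WPL+24] follow the simulation approach. Their general forms rely on a step that was later found to be flawed; see the errata to [FMT23] and the discussion in [SCW25]. The errata leave the general bounds of [FMT23] as a conjecture, and we know of no earlier proof of them.

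## 2 Background and Preliminaries

Write $y_+=\max\{y,0\}$. For $\gamma\ge1$, the *hockey-stick divergence* between two distributions is
$$D_\gamma(P\|Q)=\sum_z\big(P(z)-\gamma Q(z)\big)_+ .$$
It is nonincreasing in $\gamma$. An algorithm is *$(\varepsilon,\delta)$-DP* if $D_{e^\varepsilon}(P\|Q)\le\delta$ whenever $P$ and $Q$ are its output distributions on two datasets that differ in one record. An *$\varepsilon_0$-DP local randomizer* is an $(\varepsilon_0,0)$-DP algorithm whose input is a single record.

**Definition 2.1 (Shuffled protocol).** For $i\in[n]$, let $\mathcal R^{(i)}$ take earlier reports $z_{1:i-1}$ and a record from a domain $\mathcal D$. Assume that $\mathcal R^{(i)}(z_{1:i-1},\cdot)$ is always an $\varepsilon_0$-DP local randomizer. On input $x_{1:n}$, the protocol $\mathcal A_{\rm s}$ draws a uniform permutation $\pi$, generates $z_i\sim\mathcal R^{(i)}(z_{1:i-1},x_{\pi(i)})$ for $i=1,\dots,n$, and releases $z=z_{1:n}$.

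We assume $\varepsilon_0>0$, since otherwise the output is independent of the data. By symmetry, two neighboring datasets can be written as $X_b=(x_b,x_2,\dots,x_n)$ for $b\in\{0,1\}$. Let $P_b$ be the distribution of $\mathcal A_{\rm s}(X_b)$, and put
$$r_i^j=r_i^j(z_{1:i})=\Pr\big[\mathcal R^{(i)}(z_{1:i-1},x_j)=z_i\big],\qquad j=0,1,\dots,n.$$
Local privacy says that $r_i^j\le e^{\varepsilon_0}r_i^k$ for all $j,k$. In particular all inputs give the same support, so we discard impossible reports and take every $r_i^j$ to be positive.

We use discrete notation for readability. For arbitrary output spaces, probabilities become densities and sums become integrals, as explained in Appendix A.

We also use Hoeffding's lemma: if $u\in[-1,1]$ has mean zero, then $\mathbb E e^{su}\le\cosh s\le e^{s^2/2}$. The first inequality bounds $e^{su}$ by its chord, and the second compares power series.

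## 3 A Short Proof of Privacy Amplification by Shuffling

We begin with the statement of the main theorem.

**Theorem 3.1.** *Let $\delta\in(0,1]$ and $\varepsilon_0\le\log\frac{n}{16\log(2/\delta)}$. Then $\mathcal A_{\rm s}$ is $(\varepsilon,\delta)$-DP for*
$$\varepsilon=\log\left(1+\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}\cdot\frac{8\sqrt{e^{\varepsilon_0}\log(2/\delta)}}{\sqrt n}\right).\tag{1}$$

This implies Theorem 3.1 of [FMT21]. That theorem has the same hypotheses, and its bound has $\log(4/\delta)$ in place of $\log(2/\delta)$ and an additional term $8e^{\varepsilon_0}/n$.

The proof compares $P_0$ and $P_1$ with one auxiliary process. A *common part* is a sequence of functions $c_i=c_i(z_{1:i})$ with $0<c_i\le r_i^j$ for all $j$.

**The queue process.** Line up clients $2,\dots,n$ in uniformly random order, and put client $1$ last so that every round has a client. In round $i=1,\dots,n$, the client $j$ at the front reports $z_i\sim\mathcal R^{(i)}(z_{1:i-1},x_j)$. With probability $c_i/r_i^j$ the report is declared a *clone*, and the client stays at the front. Otherwise the client leaves.

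Let $S\subseteq[n]$ be the set of clone rounds. The *past* at round $i$ consists of the initial order and everything that happened in earlier rounds. Whoever is at the front,
$$\Pr[\,i\in S\text{ and the report is }z_i\mid\text{past}\,]=c_i.\tag{2}$$

**Lemma 3.2.** *Let $\mu$ be the distribution of $(S,z)$ in the queue process. For $b\in\{0,1\}$,*
$$P_b(z)=\frac1n\sum_{S}\mu(S,z)\sum_{i\in S}\frac{r_i^b}{c_i}.\tag{3}$$
*Consequently, for every $\gamma\ge1$,*
$$D_\gamma(P_0\|P_1)\le\frac1n\,\mathbb E_\mu\Big(\sum_{i=1}^nY_i\Big)_+,\qquad\text{where }\ Y_i=\mathbf 1\{i\in S\}\,\frac{r_i^0-\gamma r_i^1}{c_i}.\tag{4}$$

*Proof.* Fix a nonempty $S$. The rounds outside $S$ use up the first $n-|S|$ clients in the queue, one each. Hence
$$\mu(S,z)=\prod_{h\in S}c_h\cdot\mathbb E_\sigma\prod_{h\notin S}\big(r_h^{\sigma(h)}-c_h\big),$$
where $\sigma$ is a uniform injection from $[n]\setminus S$ to $\{2,\dots,n\}$.

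In the shuffled protocol, conditioning on the position $i$ of the record $x_b$ gives
$$P_b(z)=\frac1n\sum_{i=1}^n r_i^b\;\mathbb E_\pi\prod_{h\ne i}\Big(c_h+\big(r_h^{\pi(h)}-c_h\big)\Big),$$
where $\pi$ is a uniform bijection from $[n]\setminus\{i\}$ to $\{2,\dots,n\}$. Expand the product, and index each term by the set $S$ consisting of $i$ and all $h$ for which the factor $c_h$ is chosen. The restriction of $\pi$ to $[n]\setminus S$ is a uniform injection, so this term has expectation $\mu(S,z)/c_i$. This proves (3).

By (3), $P_0(z)-\gamma P_1(z)=\frac1n\sum_S\mu(S,z)\sum_iY_i$. Taking positive parts and summing over $z$ gives (4). ∎

It remains to choose the common part and bound the sum.

*Proof of Theorem 3.1.* Set
$$p=e^{-\varepsilon_0},\quad t=\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1},\quad L=\log\frac2\delta,\quad s=2\sqrt{\frac{L}{pn}},\quad\gamma=\frac{1+ts}{1-ts}.$$
The hypothesis says that $s\le1/2$, so $\gamma\le1+4ts=e^\varepsilon$. It suffices to show that $D_\gamma(P_0\|P_1)\le\delta$.

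Let $m_i=(r_i^0+r_i^1)/2$, and define $u_i$ by
$$r_i^0=m_i(1+tu_i),\qquad r_i^1=m_i(1-tu_i).$$
Local privacy implies that $|u_i|\le1$ and that $c_i=pm_i$ is a common part. Since $r_i^0$ and $r_i^1$ both sum to one over $z_i$, the function $u_i$ has mean zero under $m_i$. Substituting into (4),
$$Y_i=\frac{2t}{p(1-ts)}\,V_i,\qquad\text{where }\ V_i=\mathbf 1\{i\in S\}(u_i-s).\tag{5}$$

By (2), given the past, round $i$ is a clone round with probability $p$, and in that case $z_i$ has distribution $m_i$. Hoeffding's lemma and the inequality $e^{-y}\le1-y/2$ on $[0,1]$ give
$$\mathbb E\big[e^{sV_i}\mid\text{past}\big]\le1-p+pe^{-s^2/2}\le1-\frac{ps^2}{4}\le e^{-L/n}.\tag{6}$$
Applying this for $i=n,\dots,1$ yields $\mathbb E\,e^{s\sum_iV_i}\le e^{-L}=\delta/2$. Finally, $\frac{2t}{1-ts}\le4$ and $y_+\le e^{sy}/s$, so
$$D_\gamma(P_0\|P_1)\le\frac{4}{pn}\,\mathbb E\Big(\sum_iV_i\Big)_+\le\frac{4}{pns}\cdot\frac\delta2=\frac sL\cdot\frac\delta2\le\delta.\tag{7}$$
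The last step uses $s\le1/2<\log2\le L$. ∎

## 4 A Tighter Analysis from the Largest Common Part

Lemma 3.2 allows the probability of a clone to depend on the earlier reports. We may therefore use the largest common part, $c_i=\min_jr_i^j$, even for an adaptive protocol. This leads to the following reduction.

**Theorem 4.1.** *Let $C\sim\mathrm{Bin}\big(n-1,\frac{2}{e^{\varepsilon_0}+1}\big)$, $A\sim\mathrm{Bin}(C,\frac12)$ and, independently, $\Delta\sim\mathrm{Bern}\big(\frac{e^{\varepsilon_0}}{e^{\varepsilon_0}+1}\big)$. Let $Q_0$ be the distribution of $(A+\Delta,\,C-A+1-\Delta)$ and $Q_1$ that of $(A+1-\Delta,\,C-A+\Delta)$. Then*
$$D_\gamma(P_0\|P_1)\le D_\gamma(Q_0\|Q_1)\qquad\text{for all }\gamma\ge1.$$
*Moreover, there is a randomized map that sends $Q_0$ to $P_0$ and $Q_1$ to $P_1$.*

This is the conjectured general form of [FMT23, Theorem 3.1]. The idea is that, for a fixed $\gamma$, each $Y_i$ is dominated in convex order by a single random variable with three values. The proof is in Appendix B.

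Theorem 4.1 implies the reduction in [FMT21, Theorem 3.2], where the clone probability is $p=e^{-\varepsilon_0}$ instead of $p'=2/(e^{\varepsilon_0}+1)\ge p$. Indeed, given counts $(k,l)$ generated with $p$, turn each of the other $n-k-l$ clients independently into a clone of uniformly random type with probability $(p'-p)/(1-p)$. The new counts are distributed as those generated with $p'$.

We also obtain the closed-form bound of [FMT23, Theorem 3.2] for all randomizers, in a slightly stronger form.

**Corollary 4.2.** *Let $\delta\in(0,1]$ and $n\ge8(e^{\varepsilon_0}+1)\log(2/\delta)$. Then $\mathcal A_{\rm s}$ is $(\varepsilon,\delta)$-DP for*
$$\varepsilon=\log\left(1+(e^{\varepsilon_0}-1)\frac{4\sqrt{2\log(2/\delta)}}{\sqrt{(e^{\varepsilon_0}+1)n}}\right).$$

## References

[BBGN19] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019. arXiv:1903.02837.

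[Bla53] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24 (1953), 265–272.

[CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[EFMRTT19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[FMT21] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021. arXiv:2012.12803.

[FMT23] V. Feldman, A. McMillan and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA 2023. Version with errata: arXiv:2208.04591.

[FS25] V. Feldman and M. Shenfeld. Privacy amplification by random allocation. 2025.

[KOV15] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML 2015.

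[SCW25] P. Su, H. Cheng and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414.

[TL26] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

[WPL+24] S. Wang, Y. Peng, J. Li, Z. Wen, Z. Li, S. Yu, D. Wang and W. Yang. Privacy amplification via shuffling: Unified, simplified, and tightened. PVLDB 17 (2024). arXiv:2304.05007.

## A General Output Spaces

Let $\nu_i$ be the distribution of $z_{1:i}$ when every round receives the record $x_0$. Define $r_i^j$ as the density, with respect to $\nu_i$, of the distribution obtained by drawing $z_{1:i-1}\sim\nu_{i-1}$ and then $z_i\sim\mathcal R^{(i)}(z_{1:i-1},x_j)$. By local privacy these densities exist, and they satisfy $0<r_i^j\le e^{\varepsilon_0}r_i^k$ almost everywhere.

By induction, the transcript on inputs $x_{j_1},\dots,x_{j_n}$ has density $\prod_ir_i^{j_i}$ with respect to $\nu_n$. Read $P_b(z)$ and $\mu(S,z)$ as densities with respect to $\nu_n$, sums over $z$ as integrals against $\nu_n$, and sums over $z_i$ as integrals against $\mathcal R^{(i)}(z_{1:i-1},x_0)$. Every formula in the paper then holds almost everywhere, which is all that the proofs require.

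## B Proofs of Theorem 4.1 and Corollary 4.2

The last sentence of Theorem 4.1, and nothing else, uses Blackwell's comparison theorem [Bla53] in the following form (see also [KOV15]). If $Q_0,Q_1$ have finite support and $D_\gamma(P_b\|P_{1-b})\le D_\gamma(Q_b\|Q_{1-b})$ for all $\gamma\ge1$ and $b\in\{0,1\}$, then one randomized map sends $Q_b$ to $P_b$ for both $b$.

*Proof of Theorem 4.1.* Write $\lambda=e^{\varepsilon_0}$ and $w=1/(\lambda+1)$. Apply Lemma 3.2 with $c_i=\min_jr_i^j$. Since $1\le r_i^b/c_i\le\lambda$, in every clone round we have
$$-\beta\le Y_i\le\alpha,\qquad\text{where }\alpha=\lambda-\gamma,\quad\beta=\gamma\lambda-1.$$
If $\gamma\ge\lambda$, then every $Y_i\le0$ and $D_\gamma(P_0\|P_1)=0$. So assume $\gamma<\lambda$. Then $\alpha,\beta>0$, and $Y_i\in[-\beta,\alpha]$ in all rounds.

Let $Y_1^*,\dots,Y_n^*$ be independent of each other and of the queue process. Each takes the values $\alpha$, $-\beta$ and $0$ with probabilities $w$, $w$ and $1-2w$.

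*One round.* By (2), $\mathbb E[Y_i\mid\text{past}]=1-\gamma=\mathbb EY_i^*$. Following [KOV15], put
$$f=\frac{\lambda r_i^0-r_i^1}{\lambda-1},\qquad g=\frac{\lambda r_i^1-r_i^0}{\lambda-1}.$$
Both are probability distributions in $z_i$, and $r_i^0-\gamma r_i^1=w(\alpha f-\beta g)$. So (2) also gives
$$\mathbb E[(Y_i)_+\mid\text{past}]\le w\alpha,\qquad\mathbb E[(-Y_i)_+\mid\text{past}]\le w\beta.\tag{8}$$

We claim that every convex $\varphi:\mathbb R\to\mathbb R$ satisfies
$$\mathbb E[\varphi(Y_i)\mid\text{past}]\le\mathbb E\varphi(Y_i^*).\tag{9}$$
Since the means agree, we may subtract a supporting line at $0$ and assume $\varphi\ge0=\varphi(0)$. On $[-\beta,\alpha]$, convexity then gives
$$\varphi(y)\le\frac{y_+}{\alpha}\varphi(\alpha)+\frac{(-y)_+}{\beta}\varphi(-\beta).$$
By (8), the left side of (9) is at most $w\varphi(\alpha)+w\varphi(-\beta)$, which is the right side.

*All rounds.* For $i=n,\dots,1$, condition on the past at round $i$ and apply (9) to
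$$\varphi(y)=\mathbb E_{Y^*}\big(Y_1+\dots+Y_{i-1}+y+Y_{i+1}^*+\dots+Y_n^*\big)_+ .$$
This replaces each $Y_i$ in (4) by $Y_i^*$, so
$$D_\gamma(P_0\|P_1)\le\frac1n\,\mathbb E\Big(\sum_iY_i^*\Big)_+.\tag{10}$$

*Identifying the bound.* Let $M_n(k,l)$ be the probability that exactly $k$ of the $n$ variables $Y_i^*$ equal $\alpha$ and exactly $l$ equal $-\beta$. By the multinomial formula,
$$Q_0(k,l)=\lambda w\,M_{n-1}(k-1,l)+w\,M_{n-1}(k,l-1)=\frac{\lambda k+l}{n}\,M_n(k,l).$$
Likewise $Q_1(k,l)=\frac{k+\lambda l}{n}M_n(k,l)$. Thus $Q_0-\gamma Q_1=\frac{\alpha k-\beta l}{n}M_n$, and the right side of (10) equals $D_\gamma(Q_0\|Q_1)$.

Exchanging $x_0$ and $x_1$ gives the same bound for $D_\gamma(P_1\|P_0)$. Exchanging the two coordinates shows that $D_\gamma(Q_0\|Q_1)=D_\gamma(Q_1\|Q_0)$. Blackwell's theorem now supplies the randomized map. ∎

*Proof of Corollary 4.2.* Define $t,L,s,\gamma$ as in the proof of Theorem 3.1, but with $p=2/(e^{\varepsilon_0}+1)=1-t$. The hypothesis again says that $s\le1/2$. Hence $\gamma<e^{\varepsilon_0}$ and $\gamma\le1+4ts=e^\varepsilon$. Since $e^{\varepsilon_0}=(1+t)/(1-t)$,
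$$\alpha=\frac{2t}{p(1-ts)}(1-s),\qquad-\beta=\frac{2t}{p(1-ts)}(-1-s).$$
So $Y_i^*$ has the form (5), with clone probability $p$ and with $u_i$ a uniform sign. The estimates (6) and (7) apply unchanged and show that the right side of (10) is at most $\delta$. ∎
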